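# Semi-soft Clustering under Sparsely Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Cells that are captured or processed together can share technical noise, and shared noise is easily mistaken for a shared cell type. We study the semi-soft clustering model of Zhu, Lei, Devlin and Roeder, with linearly independent cluster centers, when the noise of each cell may be correlated with that of up to $d$ other cells. The bound $d$ is given. The correlated pairs, their covariances, the variances and the number of types are unknown. We prove that $2d+2$ pure cells per type make the model identifiable, and that $2d+1$ do not in general, for every $d\ge0$ and every number of types $K\ge2$. A polynomial-time algorithm recovers the memberships from the population similarity matrix at this threshold. When the similarities are perturbed entrywise, by an amount that is inverse-polynomially small in $K$ and a condition number, its worst-case error is optimal up to an absolute constant for every configuration of centers. Neither diagonal dominance nor a gap between pure and transitional cells is required.

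## 1 Introduction

A developing tissue contains cells of settled type together with cells in transit between types. Zhu et al. (2018) describe both kinds by a membership matrix and estimate it with an algorithm called SOUP. Their main theorems state that two pure cells per type identify the memberships, and that the memberships can then be computed from the pure cells and the leading eigenvectors of the cell-cell similarity matrix.

These theorems assume that the noise is uncorrelated across cells and has a common variance. Cells that sit next to each other in a tissue, or that contaminate one another during capture, need not behave this way. The failure matters, because SOUP recognizes pure cells by their large mutual similarity, and a single correlated pair can imitate that signal. How many pure cells does it take to tell the two apart?

We answer this question exactly for noise in which each cell has at most $d$ unknown partners. With linearly independent centers, the number of pure cells per type that guarantees identifiability is $2d+2$ (Theorem 1), and a trimmed version of SOUP attains it (Theorem 2). The case $d=0$ contains the model of Zhu et al. We then show that, for sufficiently small entrywise perturbations of known maximal size, the unknown correlations cost only an absolute constant factor in worst-case accuracy, even at the threshold (Theorem 3). All proofs are in the Supporting Information.

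## 2 Method

### 2.1 Background

Let $X=\Theta C^\top+E\in\mathbb R^{n\times p}$ hold the expression levels of $p$ genes in $n$ cells. The columns of $C\in\mathbb R^{p\times K}$ are the cluster centers, and $E$ has mean zero. The rows $\theta_i^\top$ of the *membership matrix* $\Theta$ are nonnegative and sum to one. The *pure cells* of type $k$ form the set $\mathcal I_k=\{i:\theta_{ik}=1\}$. The similarity matrix is

$$A=\frac1p\mathbb E[XX^\top]=\Theta Z\Theta^\top+\Gamma,\qquad Z=\frac1pC^\top C,\quad \Gamma=\frac1p\mathbb E[EE^\top].\tag{1}$$

We write $L=\Theta Z\Theta^\top$. Zhu et al. (2018) take $\Gamma=\sigma^2I$. To locate the pure cells they also assume the diagonal dominance condition $\min(Z_{kk},Z_{ll})>|Z_{kl}|$ for $k\ne l$.

The closest earlier results concern diagonal $\Gamma$. Bing et al. (2020), from whom Zhu et al. take their identifiability theorem, allow unequal variances and signed loadings. They use two pure variables per cluster and diagonal dominance. Bing et al. (2023) replace diagonal dominance by a search for parallel rows, and also allow unequal pure loadings. When $L$ itself is available, one pure individual per type suffices (Mao et al., 2021). Qing (2026) develops this spectral approach for mixed membership models with sub-Gaussian noise. None of these results covers large covariances at unknown positions.

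Such covariances are treated in the theory of sparse plus low-rank decomposition (Chandrasekaran et al., 2011; Hsu et al., 2011). For hard clusters of equal size $q$ and noise with $d$ partners per cell, the recovery conditions of Hsu et al. require $q>6(d+1)$. The gap between this and $2d+2$ is not only a loss in the analysis. With $4d$ pure cells per type, $A$ can have two decompositions into such noise and a positive semidefinite matrix of rank $K$ (Example S1). To get below that level one must use more than rank and positivity. Farnè (2026) works with the same class of bounded-degree noise, and asks how many factors a covariance matrix requires.

Our algorithm borrows several ideas. Row maxima as a sign of purity come from Bing et al. (2020) and Zhu et al. (2018). Comparison of two rows off the diagonal appears in Bunea et al. (2020) and Bing et al. (2023). Removing one type at a time is successive projection (Araújo et al., 2001; Gillis & Vavasis, 2014), used in Schur complement form by Bing et al. (2023). A second pass over the selected vertices appears in Arora et al. (2013). The new contributions are the exact threshold and a polishing step that gives optimal accuracy there.

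### 2.2 Trimmed SOUP

Fix $d\ge0$. A *$q$-pure representation* of $A$ is a decomposition (1), with any number $K$ of types, such that

- (a) $\Theta$ is a membership matrix;
- (b) $|\mathcal I_k|\ge q$ for every $k$;
- (c) $Z$ is positive definite;
- (d) $\Gamma$ is positive semidefinite, with at most $d$ nonzero off-diagonal entries in each row.

Representations that differ by a permutation of labels are considered equal.

**Theorem 1 (Identifiability).** *Let $d\ge0$ and $q\ge1$.*

1. *If $q\ge2d+2$, every matrix has at most one $q$-pure representation. Thus $K$, $\Theta$, $Z$ and $\Gamma$ are all identifiable.*
2. *If $q\le2d+1$, then for every $K\ge2$ some matrix has two $q$-pure representations with $K$ types and different sets of pure cells.*
3. *If $q\ge d+2$, every matrix has finitely many $q$-pure representations. If $q\le d+1$, then for every $K\ge2$ some matrix has a continuum of them, with $K$ types and distinct $\Theta$.*

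In the example behind part 2, only one type is short of pure cells, and $Z$ is diagonally dominant when $K\ge3$. Part 1 follows from the construction below.

**Find pure cells** Start with $\hat R=A$, and replace the row maximum by

$$\hat m_i=\text{the }(d+1)\text{-th largest of }\hat R_{ij},\quad j\ne i.\tag{2}$$

The maximum of a row of $L$ is attained on a whole pure class, so $\hat m_i$ equals that maximum whatever the noise. The cells that maximize $\hat m_i$ turn out to be pure. Take one of them, $a$. Its class consists of the maximizers $j$ whose rows differ from row $a$ in at most $2d$ positions outside $\{a,j\}$.

Once a class $\mathcal I_k$ is known, so is column $k$ of $Y:=\Theta Z$, because

$$Y_{ik}=\operatorname{median}\{A_{ij}:j\in\mathcal I_k\setminus\{i\}\}.\tag{3}$$

The pure rows of these columns give $Z_{\mathcal T\mathcal T}$, where $\mathcal T$ is the set of types found so far. Repeat the search with $\hat R=A-Y_{\cdot\mathcal T}Z_{\mathcal T\mathcal T}^{-1}Y_{\cdot\mathcal T}^\top$, and stop when $\max_i\hat m_i\le0$.

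**Estimate membership** Under (d), the leading eigenvectors of $A$ need not span the column space of $\Theta$. The matrix $Y$ takes their place in the regression step of SOUP.

**Theorem 2 (Trimmed SOUP clustering).** *Suppose that $A$ has a $(2d+2)$-pure representation. Given only $d$ and the off-diagonal entries of $A$, the procedure above returns $K$, the classes $\mathcal I_1,\dots,\mathcal I_K$ and $Y$ in $O(Kn^2)$ arithmetic operations. With $\mathcal I=\bigcup_k\mathcal I_k$, the problem*

$$\min_{Q\in\mathbb R^{K\times K}}\|\Theta_{\mathcal I\cdot}-Y_{\mathcal I\cdot}Q\|_F^2$$

*has exactly one minimizer $Q^*$, and $\Theta=YQ^*$.*

**Polishing** With perturbed similarities, nearly pure cells enter the selected classes. The median (3) is then no longer linear in $\theta_i$, and its errors could compound over the $K$ rounds. We therefore polish the classes after every round (Algorithms 2 and 3).

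Two facts make this possible with only $2d+2$ pure cells. First, a cell whose row resembles that of a pure cell can differ noticeably from it in only one coordinate of $Y$. Second, if a cell near type $k$ differs in coordinate $l$ alone, then no cell near type $l$ can differ in coordinate $k$ alone (Lemma S2). So, of any two classes, one can be used to clean the other.

**Tuning parameters** The full algorithm takes $d$ and a bound $\delta$ on the perturbation. Any upper bound on the true number of partners can serve as $d$, provided each type has $2d+2$ pure cells.

**Normalization** We assume that library sizes have been removed, so that the rows of $\Theta$ sum to one. This is essential: if each cell carries a free scale factor, $4d$ pure cells per type do not determine $L$ (Example S1).

## 3 Performance Evaluation

### 3.1 Perturbed similarities

Suppose that we observe a matrix $\hat A$ such that, for some unknown graph of maximum degree at most $d$,

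$$|\hat A_{ij}-L_{ij}|\le\delta\quad\text{whenever $i\neq j$ are not adjacent.}\tag{4}$$

The remaining entries are arbitrary. Condition (4) covers sampling error, and it also covers any number of additional covariances smaller than $\delta$. Put

$$\lambda=\lambda_{\min}(Z),\qquad \Lambda=\max_kZ_{kk},\qquad\kappa=\Lambda/\lambda,$$

$$\nu(Z)=\max\{\|v\|_\infty:\ \mathbf 1^\top v=0,\ \|Zv\|_\infty\le1\}.$$

The *error* of an estimate is $\max_{i,k}|\hat\theta_{ik}-\theta_{ik}|$, minimized over permutations of labels.

**Theorem 3 (Optimal accuracy).** *There are absolute constants $c_0,c_1>0$ such that the following holds for all $K\ge2$, $d\ge0$ and positive definite $Z$.*

1. *Let $\Theta$ be a membership matrix with at least $2d+2$ pure cells per type, and let (4) hold with*
$$\delta\le c_0\,\Lambda\,K^{-6}\kappa^{-10}.\tag{5}$$
*Given $\hat A$, $d$ and $\delta$, Algorithm 3 runs in polynomial time, finds exactly $K$ types, and has error at most $c_1\nu(Z)\delta$.*
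2. *If $n>K(2d+2)$ and $\nu(Z)\delta\le1/K$, every estimator has error at least $\nu(Z)\delta$ for some such $\Theta$ and some $\hat A$ satisfying (4). This holds even if $Z$ is known and the graph is known to be empty.*

Condition (5) implies $\nu(Z)\delta\le1/K$. The ratio between the two bounds does not depend on $n$, $K$, $d$ or $Z$. Transitional cells may lie arbitrarily close to pure ones.

### 3.2 Sample similarities

**Corollary 1.** *Let (1) be a $(2d+2)$-pure representation with $K\ge2$. Suppose that the columns of $E$ are independent, that its entries have sub-Gaussian norm at most $\sigma$, and that $p\ge\log n$. Set*

$$\delta=c_2\,\sigma(\sigma+\sqrt\Lambda)\sqrt{\frac{\log n}{p}}$$

*for a suitable absolute constant $c_2$. If (5) holds, then with probability at least $1-1/n$, Algorithm 3 applied to $(XX^\top/p,\,d,\,\delta)$ finds $K$ types and has error at most $c_1\nu(Z)\delta$.*

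The quantity $\nu(Z)$ is at most the largest absolute row sum of $Z^{-1}$. That row sum is the factor in the rate of Bing et al. (2020), who assume diagonal noise and diagonal dominance.

## 4 Discussion

In the worst case, each additional noise partner costs exactly two more pure cells per type. Once these cells are present and (5) holds, the memberships can be estimated as accurately, up to an absolute constant, as if there were no correlations.

The results have limits. The threshold is sharp over the model class, and particular centers or memberships may need fewer pure cells. The lower bound in Theorem 3 concerns the perturbation model (4), and we do not claim that Corollary 1 is minimax for a given noise distribution. The exponents in (5) and the absolute constants have not been optimized, and we have not tested the algorithm on data.

# Supporting Information

## S1 Details of trimmed SOUP

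### S1.1 Algorithms

Ties are broken arbitrarily. Two distinct cells $j,j'$ are *twins* if $|\hat A_{jh}-\hat A_{j'h}|\le2\delta$ for all but at most $2d$ cells $h\notin\{j,j'\}$. Vectors indexed by a subset of the types are padded with zeros when necessary.

**Algorithm 1** locate

*Input:* $\hat R$, $d$, tolerances $\tau,\tau'$.

1. Compute $\hat m_i$ by (2), and let $a$ maximize it. If $\hat m_a\le\tau$, return "stop".
2. Return $a$ and the set $\mathcal N$ of cells $j$ such that $\hat m_j\ge\hat m_a-2\tau$, and $|\hat R_{ah}-\hat R_{jh}|\le\tau'$ for all but at most $2d$ cells $h\notin\{a,j\}$.

**Algorithm 2** polish

*Input:* $\hat A$, $d$, $\delta$, and a set $\mathcal N_k$ and a vector $\phi_k\in\mathbb R^{\mathcal T}$ for each $k\in\mathcal T$. *Output:* sets $\mathcal J_k$, $k\in\mathcal T$.

Call $k\in\mathcal T$ *small* if $|\mathcal N_k|\le4d+2$, and *large* otherwise.

1. For small $k$, let $\mathcal D_k$ be the set of cells of $\mathcal N_k$ with at least $2d+1$ twins in $\mathcal N_k$.
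2. For small $k,l$ and $j\in\mathcal D_k$, let $U_{jl}$ and $V_{jl}$ be the $(d+1)$-th largest and the $(d+1)$-th smallest of $\hat A_{jh}$, $h\in\mathcal D_l\setminus\{j\}$. Call $(k,l)$ *usable* if $l=k$, or if $U_{jl}-V_{jl}\le44\delta$ for all $j\in\mathcal D_k$.
3. For small $k$, let $\mathcal J_k$ be the set of $j\in\mathcal D_k$ such that $|U_{jl}-\operatorname{median}_{i\in\mathcal D_k}U_{il}|\le90\delta$ for every usable $(k,l)$.
4. For large $k$, fix $j_0\in\mathcal N_k$. For $j\in\mathcal N_k$, define $z_j\in\mathbb R^{\mathcal T}$ by
$$z_{jl}=\begin{cases}\operatorname{median}_{h\in\mathcal D_l}\hat A_{jh},&l\text{ small},\\ \operatorname{median}_{h\in\mathcal N_l\setminus\{j,j_0\}}(\hat A_{jh}-\hat A_{j_0h}),&l\text{ large}.\end{cases}$$
5. For large $k$, put $\mathcal B_j=\{j'\in\mathcal N_k:\|z_{j'}-z_j\|_\infty\le14\delta\}$. Among the $j\in\mathcal N_k$ with $|\mathcal B_j|\ge2d+2$, let $j^*$ maximize $\phi_k^\top z_j$. Set $\mathcal J_k=\mathcal B_{j^*}$.

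**Algorithm 3** trimmed SOUP

*Input:* $\hat A$, $d$, $\delta$. *Output:* $\hat\Theta$.

1. Set $\mathcal T=\emptyset$ and $\hat R=\hat A$. With $\hat\Lambda=\max_i\hat m_i$, fix $\tau=\delta^{3/4}\hat\Lambda^{1/4}$ and $\tau'=\delta^{1/2}\hat\Lambda^{1/2}$.
2. Run *locate*. If it stops, go to step 5. Otherwise create a new label $k$, and set $\mathcal N_k=\mathcal N$ and $\phi_k=e_k-\hat Z^{-1}\hat y_a$ (in the first round, $\phi_k=e_k$). Add $k$ to $\mathcal T$.
3. Run *polish*, and choose a cell $a_l\in\mathcal J_l$ for each $l\in\mathcal T$. For all cells $i$ and all $l,l'\in\mathcal T$, set
$$\hat y_{il}=\operatorname{median}_{j\in\mathcal J_l\setminus\{i\}}\hat A_{ij},\qquad\hat Z_{ll'}=\hat y_{a_ll'}.$$
4. Set $\hat R_{ij}=\hat A_{ij}-\hat y_i^\top\hat Z^{-1}\hat y_j$ and return to step 2.
5. Replace each $\phi_k$ by a minimizer of $\|\phi\|_1$ subject to $(\hat Z\phi)_k-(\hat Z\phi)_r\ge2$ for all $r\ne k$. Perform step 3 once more.
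6. Let $\hat\theta_i$ minimize $\|\hat y_i-\hat Z^\top\theta\|_\infty$ subject to $\mathbf 1^\top\theta=1$.

Steps 5 and 6 use linear programs. If nonnegative output is wanted, projecting each $\hat\theta_i$ onto the simplex in the sup norm at most doubles the error.

### S1.2 Theorems and proofs

Choose vectors $\mu_1,\dots,\mu_K$ with Gram matrix $Z$. Put $x_i=\sum_k\theta_{ik}\mu_k$ and $y_i=Z\theta_i$. Then $L_{ij}=\langle x_i,x_j\rangle$ and $y_{ik}=\langle x_i,\mu_k\rangle$. Moreover,

$$\|x_i\|\le\sqrt\Lambda,\qquad\|x_i-\mu_k\|\le2\sqrt\Lambda\,(1-\theta_{ik}).\tag{S1}$$

A pair of cells is *clean* if they are distinct and not adjacent in the graph of (4). For the population matrix, this graph is the off-diagonal support of $\Gamma$. We repeatedly use the fact that a median lies in any interval containing a strict majority of the values. In Lemmas S1 and S3, every type has at least $2d+2$ pure cells.

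For a set $\mathcal T$ of types, let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{\mu_k:k\in\mathcal T\}$. Write $\tilde\mu_k=\Pi\mu_k$ and

$$R_{ij}=\langle\Pi x_i,\Pi x_j\rangle=L_{ij}-y_{i\mathcal T}^\top Z_{\mathcal T\mathcal T}^{-1}y_{j\mathcal T}.$$

**Lemma S1 (Locating a type).** *Suppose that $|\hat R_{ij}-R_{ij}|\le\tau$ on clean pairs, and that $34\kappa\tau\le\tau'\le\lambda/8$. If $\mathcal T$ contains all types, Algorithm 1 stops. Otherwise it returns $a\in\mathcal N$ such that, for some $k\notin\mathcal T$,*

$$\mathcal I_k\subseteq\mathcal N\subseteq\{j:\theta_{jk}\ge1-8\tau/\lambda\},\qquad\langle\tilde\mu_k,\tilde\mu_k-\tilde\mu_r\rangle\ge\lambda/2-8\tau\quad(r\ne k).$$

*Proof.* Let $m_i=\max_l\langle\Pi x_i,\tilde\mu_l\rangle$, attained at $l(i)$. We have $R_{ij}\le m_i$ for all $j$, with equality on $\mathcal I_{l(i)}$. At least $d+1$ cells of that class form a clean pair with $i$, and at most $d$ cells $j\ne i$ fail to do so. Hence

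$$|\hat m_i-m_i|\le\tau.\tag{S2}$$

If $\mathcal T$ contains all types, then $m_i=0$ for all $i$ and the algorithm stops.

Otherwise let $M=\max_l\|\tilde\mu_l\|^2=\max_im_i$. For $l\notin\mathcal T$ and $r\ne l$, both $\tilde\mu_l$ and $\tilde\mu_l-\tilde\mu_r$ are combinations of the centers with coefficient one on $\mu_l$. Their squared norms are therefore at least $\lambda$. It follows that $M\ge\lambda$ and

$$\langle\tilde\mu_l,\tilde\mu_r\rangle\le M-\lambda/2\qquad\text{for all }l\ne r,\tag{S3}$$

where the left side is zero if $l\in\mathcal T$. Since $\hat m_a\ge M-\tau>\tau$, the algorithm does not stop.

Let $\mathcal H=\{j:\hat m_j\ge\hat m_a-2\tau\}$. Take $j\in\mathcal H$ and $l=l(j)$. By (S2), $m_j\ge M-4\tau$. By (S3), $m_j\le M-(1-\theta_{jl})\lambda/2$. Also $m_j\le(M+\|\tilde\mu_l\|^2)/2$. Therefore

$$1-\theta_{jl}\le8\tau/\lambda,\qquad\|\tilde\mu_l\|^2\ge M-8\tau>0.$$

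In particular $l\notin\mathcal T$, and (S3) gives

$$\langle\tilde\mu_l,\tilde\mu_l-\tilde\mu_r\rangle\ge\lambda/2-8\tau\qquad(r\ne l).\tag{S4}$$

Put $k=l(a)$. Every $j\in\mathcal I_k$ has $m_j\ge\langle\tilde\mu_k,\Pi x_a\rangle=m_a$, so $j\in\mathcal H$. Also $l(j)=k$, because $8\tau/\lambda<1$.

It remains to show that $\mathcal N=\{j\in\mathcal H:l(j)=k\}$. Let $j\in\mathcal H$ and $l=l(j)$. If $h$ forms clean pairs with $a$ and $j$, then (S1) gives

$$\big|\hat R_{ah}-\hat R_{jh}-\langle\tilde\mu_k-\tilde\mu_l,\Pi x_h\rangle\big|\le2\tau+32\kappa\tau\le34\kappa\tau.$$

If $l=k$, it follows that $j\in\mathcal N$. If $l\ne k$, there are at least $(4d+4)-2-2d>2d$ such cells $h$ in $\mathcal I_k\cup\mathcal I_l$. By (S4), applied to $k$ and to $l$, each has $|\hat R_{ah}-\hat R_{jh}|\ge\lambda/2-42\kappa\tau\ge\lambda/4>\tau'$. So $j\notin\mathcal N$. □

*Proof of Theorem 2.* The search in Section 2.2 is Algorithm 1 with $\tau=\tau'=0$. Suppose that $\hat R=R$ on clean pairs, as is true initially. By Lemma S1, the search stops if all types have been found, and otherwise returns exactly $\mathcal I_k$ for a new type $k$. The list in (3) has at least $2d+1$ terms, and all but at most $d$ of them equal $Y_{ik}$. So (3) holds, and the updated $\hat R$ equals the updated $R$ on clean pairs. By induction the procedure ends after $K$ rounds with the correct output.

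Order statistics take linear time, and successive Schur complements differ by a rank-one matrix, so a round costs $O(n^2)$. Finally, $Y_{\mathcal I\cdot}=\Theta_{\mathcal I\cdot}Z$ has full column rank, so the unique minimizer is $Q^*=Z^{-1}$. □

*Proof of Theorem 1.* Part 1 follows from Theorem 2, since the procedure depends only on $A$ and $d$, and $\Gamma=A-\Theta Z\Theta^\top$.

For part 2 we use a splitting argument. Suppose that $L-L'=S_0+S_1+S_2$, where $S_0$ is diagonal and $S_1,S_2$ are symmetric with at most $d$ nonzero entries per row. For large $\sigma$, both $\Gamma=\sigma^2I-S_1$ and $\Gamma'=\sigma^2I+S_0+S_2$ satisfy (d), and $L+\Gamma=L'+\Gamma'$.

Let $\mu_k=e_k$ for $k<K$, let $\bar\mu$ be their average, and let $\mu_K=\bar\mu+e_K$. For $u\in[0,1]$, the point $\bar\mu+ue_K$ is a convex combination of the centers with weight $u$ on type $K$. Give each type $k<K$ at least $2d+1$ pure cells. Add a set $\mathcal O$ of $2d$ cells at $\mu_K$, and two further cells $a,b$. Place these two at $(u_a,u_b)=(1,\frac12)$ in the first model and at $(\frac12,1)$ in the second.

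Both models have $2d+1$ pure cells of type $K$, and their pure sets differ. The product $u_au_b$ is unchanged, so the off-diagonal support of $L-L'$ consists of the pairs between $\{a,b\}$ and $\mathcal O$. Split $\mathcal O$ into sets $\mathcal O_1,\mathcal O_2$ of size $d$. Assign the pairs $a$–$\mathcal O_1$ and $b$–$\mathcal O_2$ to $S_1$, and the remaining pairs to $S_2$. This proves part 2.

For part 3, let $q\ge d+2$. Each cell $i$ forms a clean pair with some $j\in\mathcal I_k$, and then $Y_{ik}=A_{ij}$. So the pure classes and the graph determine $Y$, hence $Z$, $\Theta$ and $\Gamma$. There are finitely many choices of classes and graph.

Now let $q\le d+1$. Keep the types $k<K$ as above. For $t$ near $1$, place $d+1$ pure cells at $\mu_K=\bar\mu+te_K$, and one cell $b$ at $\bar\mu+e_K/(2t)$. Then $\theta_{bK}=1/(2t^2)$ varies with $t$. Off the diagonal, $L(t)$ varies only among the $d+1$ pure cells of type $K$. Hence $\Gamma(t)=I+L(1)-L(t)$ satisfies (d), while $L(t)+\Gamma(t)$ is constant. □

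**Example S1.** Let $d\ge1$ and $Z=I$, and let each type consist of $4d$ pure cells. Split the first type into two groups of size $2d$. Multiply the vectors $x_i$ by $2$ in one group and by $\frac12$ in the other. The new Gram matrix $L'$ is positive semidefinite of rank $K$, and it differs from $L$ only within each group. A complete graph on $2d$ vertices is the union of $K_{d,d}$ and two disjoint copies of $K_d$. The splitting argument therefore gives $L+\Gamma=L'+\Gamma'$ with $\Gamma,\Gamma'$ satisfying (d).

The next lemma is the reason that polishing loses no factor depending on $Z$.

**Lemma S2 (No mutual deviation).** *Let $k\ne l$ and $b\ge0$. Let $\theta,\theta'$ be probability vectors, and put $v=\theta-e_k$ and $v'=\theta'-e_l$. Suppose that $|(Zv)_r|\le b$ for $r\ne l$, and that $|(Zv')_r|\le b$ for $r\ne k$. Then*

$$\min\{|(Zv)_l|,\,|(Zv')_k|\}\le5b.$$

*Proof.* Suppose that both quantities exceed $5b$. Then $\epsilon=1-\theta_k$ and $\epsilon'=1-\theta'_l$ are positive. Put $u=v/\epsilon$, $u'=v'/\epsilon'$ and $\rho=-u^\top Zu'$.

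The vector $u'$ has entry $-1$ at $l$, and its other entries are nonnegative and sum to one. Expanding $u'^\top Zv=-\rho\epsilon$ therefore gives $|(Zv)_l-\rho\epsilon|\le b$. Hence $|\rho|\epsilon>4b$. Together with the symmetric argument, this yields

$$\|Zu-\rho e_l\|_\infty<|\rho|/4,\qquad\|Zu'-\rho e_k\|_\infty<|\rho|/4.$$

Suppose that $\rho<0$. Since $u_l\ge0$ and $\|u\|_1=2$, we get $u^\top Zu<|\rho|/2$. Likewise $u'^\top Zu'<|\rho|/2$. But $u^\top Zu'=|\rho|$, which contradicts the Cauchy–Schwarz inequality.

Suppose that $\rho>0$, and put $w=u+u'$. For $r\in\{k,l\}$ we have $w_r\le0$ and $(Zw)_r>\rho/2$. In particular $w\ne0$. For all other $r$ we have $w_r\ge0$ and $(Zw)_r<\rho/2$. Since the entries of $w$ sum to zero,

$$w^\top Zw=\sum_rw_r\big((Zw)_r-\rho/2\big)<0,$$

which is again a contradiction. □

Say that a vector $\phi\ne0$ *exposes type $k$ with constant $\bar\nu$* if $\phi^\top Z(e_k-e_r)\ge\|\phi\|_1/\bar\nu$ for all $r\in\{1,\dots,K\}\setminus\{k\}$.

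**Lemma S3 (Polishing).** *Let $0\le\varepsilon<1/2$ and $4\varepsilon^2\Lambda\le\delta$. For each $k\in\mathcal T$, suppose that $\mathcal I_k\subseteq\mathcal N_k\subseteq\{j:\theta_{jk}\ge1-\varepsilon\}$, and that $\phi_k\in\mathbb R^{\mathcal T}$ exposes type $k$ with constant $\bar\nu$. Then each set $\mathcal J_k$ returned by Algorithm 2 has at least $2d+2$ cells, and*

$$1-\theta_{jk}\le180\,\bar\nu\delta,\qquad|y_{jl}-y_{j'l}|\le360\,\delta\qquad(j,j'\in\mathcal J_k,\ l\in\mathcal T).$$

*Proof.* The sets $\mathcal N_k$ are disjoint. For $j\in\mathcal N_k$ put $g_j=Z(\theta_j-e_k)$, so that $g_{jl}=y_{jl}-Z_{kl}$. The exposing property gives

$$(1-\theta_{jk})\,\|\phi_k\|_1\le-\bar\nu\,\phi_k^\top g_j.\tag{S5}$$

For $j\in\mathcal N_k$ and $h\in\mathcal N_l$, where $k=l$ is allowed, we have $L_{jh}=y_{jl}+g_{hk}+\langle x_j-\mu_k,x_h-\mu_l\rangle$. By (S1),

$$|L_{jh}-y_{jl}-g_{hk}|\le\delta,\qquad\text{and}\qquad|\hat A_{jh}-y_{jl}-g_{hk}|\le2\delta\ \text{ if the pair is clean}.\tag{S6}$$

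*Twins.* Let $k$ be small. Pure cells of the same type are twins, so $\mathcal I_k\subseteq\mathcal D_k$. Since $|\mathcal N_k\setminus\mathcal I_k|\le2d$, every $j\in\mathcal D_k$ has a twin $i\in\mathcal I_k$. Then $|L_{jh}-L_{ih}|\le4\delta$ for all but at most $4d+2$ cells $h$. The possible exceptions are $i$, $j$, their at most $2d$ neighbors, and the $2d$ cells allowed in the definition of twins. These exceptions cannot contain two whole pure classes, nor a whole large set $\mathcal N_l$. Consequently, for $j\in\mathcal D_k$:

- (i) at most one of the $K$ coordinates of $g_j$ exceeds $4\delta$ in absolute value;
- (ii) $|g_{jl}|\le5\delta$ for every large $l$, because $|L_{jh}-L_{ih}-g_{jl}|\le\delta$ for $h\in\mathcal N_l$;
- (iii) $g_{jk}\le4\delta$, because otherwise (i) would make $\|x_j-\mu_k\|^2=\sum_{r\ne k}\theta_{jr}(g_{jr}-g_{jk})$ negative.

*Small types.* Let $k,l$ be small and $j\in\mathcal D_k$. At least $d+1$ cells of $\mathcal I_l\subseteq\mathcal D_l$ form a clean pair with $j$, and at most $d$ cells of $\mathcal D_l\setminus\{j\}$ do not. With (S6), this gives

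$$-\delta\le U_{jl}-y_{jl}\le2\delta+\max_{h\in\mathcal D_l}g_{hk},\qquad-2\delta+\min_{h\in\mathcal D_l}g_{hk}\le V_{jl}-y_{jl}\le\delta.\tag{S7}$$

Suppose that $(k,l)$ is usable. Then $|U_{jl}-y_{jl}|\le45\delta$ for all $j\in\mathcal D_k$. This follows from (S7), using (iii) if $l=k$, and using $U_{jl}\le V_{jl}+44\delta$ otherwise. The pure cells are a strict majority of $\mathcal D_k$, so the median in step 3 is within $45\delta$ of $Z_{kl}$. Every pure cell thus passes the test, and every cell that passes has $|g_{jl}|\le180\delta$.

Suppose that $(k,l)$ is not usable. Then $l\ne k$, and by (S7) some $h\in\mathcal D_l$ has $|g_{hk}|>20\delta$. By (i) and Lemma S2 with $b=4\delta$, no $j\in\mathcal D_k$ can have $|g_{jl}|>20\delta$.

Combining these cases with (ii), we obtain $\mathcal I_k\subseteq\mathcal J_k$, and $|g_{jl}|\le180\delta$ for all $j\in\mathcal J_k$ and $l\in\mathcal T$. Since $\phi_k$ is supported on $\mathcal T$, (S5) completes the proof for small $k$.

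*Large types.* Let $k$ be large and $j\in\mathcal N_k$. If $l$ is small, then $|g_{hk}|\le5\delta$ for $h\in\mathcal D_l$ by (ii). So (S6) gives $|z_{jl}-y_{jl}|\le7\delta$. If $l$ is large, the median defining $z_{jl}$ has at least $4d+1$ terms. By (S6), all but at most $2d$ of them are within $4\delta$ of $y_{jl}-y_{j_0l}$. Hence there is a vector $\zeta$, independent of $j$, such that

$$\|z_j-g_{j\mathcal T}-\zeta\|_\infty\le7\delta\qquad(j\in\mathcal N_k).$$

For $i\in\mathcal I_k$ it follows that $\mathcal B_i\supseteq\mathcal I_k$, so $i$ is eligible in step 5. Thus $\phi_k^\top z_{j^*}\ge\phi_k^\top z_i$, which gives $-\phi_k^\top g_{j^*}\le14\delta\|\phi_k\|_1$. Every $j\in\mathcal J_k$ has $|g_{jl}-g_{j^*l}|\le28\delta$ for $l\in\mathcal T$. By (S5), $1-\theta_{jk}\le42\bar\nu\delta$. Both claimed bounds follow. □

*Proof of Theorem 3, part 1.* Write $\nu=\nu(Z)$, and note that $\nu\le\sqrt K/\lambda$. Set

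$$\omega=\sqrt{K\kappa},\qquad\nu_1=12\omega/\lambda,\qquad\eta=9000\,\omega\kappa\delta,\qquad\varepsilon=8\tau/\lambda.$$

The argument for (S2), applied to $\hat A$, gives $|\hat\Lambda-\Lambda|\le\delta$. So $\Lambda/2\le\hat\Lambda\le2\Lambda$. With $s=(\delta/\hat\Lambda)^{1/4}$, we have $(\delta,\tau,\tau')=(s^4,s^3,s^2)\hat\Lambda$, and (5) gives $s\le(2c_0)^{1/4}/(\omega^3\kappa)$. For a sufficiently small absolute constant $c_0$, substitution yields

$$6\omega^2\eta\le\tau,\qquad34\kappa\tau\le\tau'\le\lambda/8,\qquad4\varepsilon^2\Lambda\le\delta,\qquad6K^{3/2}\eta\le\lambda.\tag{S8}$$

In particular $\varepsilon<1/2$ and $K\nu\eta\le1/6$.

*The loop.* We prove by induction that, on each entry to step 2, the labels in $\mathcal T$ correspond to distinct types, the hypotheses of Lemma S3 hold with $\bar\nu=\nu_1$, and

$$|\hat y_{il}-y_{il}|\le\eta,\qquad|\hat Z_{ll'}-Z_{ll'}|\le\eta\qquad\text{for all $i$ and all }l,l'\in\mathcal T.\tag{S9}$$

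This is vacuous for $\mathcal T=\emptyset$. Assume that it holds, and put $\beta_j=Z_{\mathcal T\mathcal T}^{-1}y_{j\mathcal T}$ and $\hat\beta_j=\hat Z^{-1}\hat y_j$. Since $\beta_j^\top Z_{\mathcal T\mathcal T}\beta_j\le\|x_j\|^2\le\Lambda$, we have $\|\beta_j\|_1\le\omega$. By (S8) and (S9), $\hat Z$ is invertible and $\|\hat Z^{-1}\|_{\rm op}\le2/\lambda$. The identity

$$\hat Z(\hat\beta_j-\beta_j)=(\hat y_j-y_{j\mathcal T})-(\hat Z-Z_{\mathcal T\mathcal T})\beta_j$$

gives $\|\hat\beta_j-\beta_j\|_1\le4K\omega\eta/\lambda\le\omega$. So $\|\hat\beta_j\|_1\le2\omega$. Next,

$$Z_{\mathcal T\mathcal T}(\hat\beta_j-\beta_j)=(\hat y_j-y_{j\mathcal T})-(\hat Z-Z_{\mathcal T\mathcal T})\hat\beta_j$$

has sup norm at most $3\omega\eta$. Multiplying by $\beta_i^\top$, we get

$$|y_{i\mathcal T}^\top(\hat\beta_j-\beta_j)|\le3\omega^2\eta.\tag{S10}$$

On clean pairs, therefore, $|\hat R_{ij}-R_{ij}|\le\delta+2\omega\eta+3\omega^2\eta\le\tau$. By Lemma S1, the loop stops if all types have been found. Otherwise it finds a new type $k$, with a set $\mathcal N_k$ as required by Lemma S3.

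We now check that $\phi_k=e_k-\hat\beta_a$ exposes type $k$. Here $\mathcal T$ and $\Pi$ refer to the state before $k$ is added. Apply (S10) with $j=a$ and $i\in\mathcal I_r$, and use $y_{i\mathcal T}^\top\beta_a=\langle x_a,(I-\Pi)\mu_r\rangle$ and (S1). This gives

$$|\phi_k^\top Ze_r-\langle\tilde\mu_k,\tilde\mu_r\rangle|\le3\omega^2\eta+2\Lambda\varepsilon\le17\kappa\tau\qquad\text{for every }r.$$

By Lemma S1, $\phi_k^\top Z(e_k-e_r)\ge\lambda/2-42\kappa\tau\ge\lambda/4$ for $r\ne k$. Since $\|\phi_k\|_1\le3\omega$, the vector $\phi_k$ exposes $k$ with constant $\nu_1$. The earlier sets $\mathcal N_l$ and vectors $\phi_l$ are unchanged, so Lemma S3 applies to the enlarged $\mathcal T$.

By that lemma and (S1), $|L_{ij}-y_{il}|\le360\Lambda\nu_1\delta$ for $j\in\mathcal J_l$. Clean pairs are a strict majority in each median, so $|\hat y_{il}-y_{il}|\le\delta+360\Lambda\nu_1\delta$. A second use of (S1) gives

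$$|\hat Z_{ll'}-Z_{ll'}|\le\delta+720\Lambda\nu_1\delta\le\eta.$$

This restores (S9), with the same $\eta$, and completes the induction. The loop therefore finds exactly $K$ types.

*The second pass.* On the subspace $\{Zv:\mathbf 1^\top v=0\}$, equipped with the sup norm, the functional $Zv\mapsto v_k$ has norm at most $\nu$. By the Hahn–Banach theorem there is a vector $\phi^*$ with $\|\phi^*\|_1\le\nu$ and $\phi^{*\top}Z(e_k-e_r)=1$ for all $r\ne k$. Since $6\nu\eta\le1$, the vector $3\phi^*$ is feasible in step 5. The new $\phi_k$ thus satisfies

$$\|\phi_k\|_1\le3\nu,\qquad\phi_k^\top Z(e_k-e_r)\ge2-6\nu\eta\ge1.$$

Lemma S3 now applies to all $K$ types with $\bar\nu=3\nu\le\nu_1$. So (S9) still holds, and for $j\in\mathcal J_k$,

$$1-\theta_{jk}\le540\nu\delta,\qquad\|y_j-y_{a_k}\|_\infty\le360\delta.\tag{S11}$$

*The regression.* Let $B$ be the $K\times K$ matrix with rows $\theta_{a_k}^\top$. By (S11), the absolute row sums of $B-I$ are at most $1080\nu\delta\le1/2$. Hence $\theta_i^*=B^{-\top}\theta_i$ is well defined, and

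$$\mathbf 1^\top\theta_i^*=1,\qquad\|\theta_i^*\|_1\le2,\qquad\|\theta_i^*-\theta_i\|_1\le2160\nu\delta.$$

Since $L_{ij}=\theta_i^\top y_j$, the second bound in (S11) gives $|\hat y_{ik}-L_{ia_k}|\le361\delta$. In other words, $\hat y_i$ and $\hat Z$ are within $361\delta$, entrywise, of $BZ\theta_i$ and $BZB^\top$. Thus $\|\hat y_i-\hat Z^\top\theta_i^*\|_\infty\le3\cdot361\delta$.

By the definition of $\hat\theta_i$, the vector $v=\hat\theta_i-\theta_i^*$ satisfies $\mathbf 1^\top v=0$ and $\|\hat Z^\top v\|_\infty\le6\cdot361\delta$. By (S9),

$$\|v\|_\infty\le\nu\|Zv\|_\infty\le2166\,\nu\delta+K\nu\eta\|v\|_\infty.$$

As $K\nu\eta\le1/6$, we get $\|v\|_\infty\le2600\nu\delta$. Hence $\|\hat\theta_i-\theta_i\|_\infty\le5000\,\nu\delta$.

The algorithm performs $K+1$ passes of polynomial cost and solves $n+K$ linear programs, so it runs in polynomial time. □

*Proof of Theorem 3, part 2.* Let $v$ attain the maximum that defines $\nu=\nu(Z)$. Make the first $n-1$ cells pure, with at least $2d+2$ of each type. Consider the two models with $\theta_n=\mathbf 1/K\pm\delta v$. These are probability vectors because $\nu\delta\le1/K$. Let $\hat A$ be the matrix $L$ obtained with $\theta_n=\mathbf 1/K$. It satisfies (4) for both models, with the empty graph.

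Suppose that an estimate has error less than $\nu\delta\le1/2$ for both. The pure rows force the same labeling in the two cases. But the last rows of the two models are at sup distance $2\nu\delta$, a contradiction. □

*Proof of Corollary 1.* Write $W=\Theta C^\top$, so that $\sum_gW_{ig}^2\le p\Lambda$. For $\hat A=XX^\top/p$,

$$\hat A_{ij}-A_{ij}=\frac1p\sum_gW_{ig}E_{jg}+\frac1p\sum_gW_{jg}E_{ig}+\frac1p\sum_g\big(E_{ig}E_{jg}-\mathbb E[E_{ig}E_{jg}]\big).$$

The first two terms have sub-Gaussian norm $O(\sigma\sqrt{\Lambda/p})$. The third is an average of independent centered variables with sub-exponential norm $O(\sigma^2)$. By Bernstein's inequality (Vershynin, 2018, Chapter 2), it is $O\big(\sigma^2(\sqrt{t/p}+t/p)\big)$ in absolute value with probability at least $1-2e^{-t}$. Take $t$ to be a large multiple of $\log n$, use $p\ge\log n$, and apply a union bound over pairs. With probability at least $1-1/n$, all entries of $\hat A-A$ are at most $\delta$ in absolute value. Then (4) holds for the graph of $\Gamma$, and Theorem 3 applies. □
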